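# Can irrelevant series nowcast GDP? What preselection and shrinkage learn from a placebo pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression on predictors preselected by their t-statistics is a standard way to bring alternative data into a GDP nowcast. We determine its out-of-sample behaviour when the candidates are placebos: mutually independent stationary Gaussian series, independent of GDP and of the official variables, whose number $N$ is exponential in the sample size $T$. Preselection then estimates the dynamics of GDP itself. Suppose that the official variables are strictly exogenous, that their regression residual has a positive Lipschitz spectral density, and that the pool is diverse enough. If the best $M$ of $N=e^{RT}$ placebos are kept and an explicit penalty is used, the asymptotic one-step mean squared error, relative to the official regression, is $D(R)e^{2R}+O(1/M)$. Here $D$ is the Gaussian distortion-rate function of the residual spectrum. The leading term equals Kolmogorov's optimal prediction error exactly when $R$ is at least an explicit critical value. For an AR(1) residual with coefficient $\rho$, the critical pool size is $(1+|\rho|)^T$. We also find the exact limit under Generalized Cross Validation for fixed $M$, and pools that are optimal with preselection and useless without it.

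## 1. Introduction

The value of an alternative data set is usually judged by comparing two nowcasts, one built from official variables and one that also uses the new series. Ferrara and Simoni (2023) make this comparison for Google Search Data with their *Ridge after Model Selection* procedure. They keep the series with large t-statistics given the official variables, following Bai and Ng (2008) and Barut, Fan and Verhasselt (2016). They then run a Ridge regression tuned by Generalized Cross Validation (GCV). A lower out-of-sample (OOS) error is read as evidence that the searches carry information about GDP.

This reading presumes that unrelated series would bring no gain. We therefore ask two questions: (A) what does the procedure compute when every candidate is independent of GDP, and (B) how accurate can that nowcast be?

A series that passes a severe screen has tracked the GDP residual up to the end of the training sample. Afterwards it continues according to its own dynamics. Moreover, the series most likely to pass are those whose dynamics suit the residual. The procedure thus fits and extrapolates a time-series model that the user never specified. We make this precise for exponentially large pools of stationary Gaussian placebos, with three results.

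First, under a uniqueness condition, the spectral densities of the retained series concentrate at a single point. That point minimizes the one-step OOS error over a family of predictors generated by the pool (Theorem 2.1).

Second, we obtain the limit of the nowcast at every fixed horizon (Theorem 3.1). It combines the official nowcast with the predictor of Goldberger (1962) for a regression with autocorrelated errors. GDP need not be Gaussian or follow a linear model.

Third, with strictly exogenous official variables and a diverse pool, the OOS error has a closed form with a sharp transition (Theorem 3.2). One pool, one threshold and one penalty rule then deliver the best linear predictor for a whole nonparametric class of residual spectra (Corollary 3.3). Preselection is what makes this adaptation possible (Proposition 3.4).

Spurious correlation between time series goes back to Yule (1926). Ferson, Sarkissian and Simin (2003) observe that data mining favours persistent regressors. Cai and Jiang (2012) and Fan, Shao and Zhou (2018) study maximal spurious correlations under independent sampling. These results concern in-sample fit.

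The closest OOS results concern Ridge without preselection. Nagel (2025) shows that a large regression on persistent predictors reduces to a weighted average of recent outcomes. Atanasov, Zavatone-Veth and Pehlevan (2024) compute the risk of Ridge when the test point is correlated with the training sample. Liao, Ma, Neuhierl and Shi (2023) show that added noise regressors act as a penalty. In these settings, for a given penalty, the weights on past outcomes are determined by the predictors. Here the weights adapt to the target and can be optimal.

Our in-sample analysis has a counterpart in lossy data compression, where the pool is a random codebook. Reverse water-filling is classical (Berger, 1971). Matching codewords are known to favour good reproduction laws, and mixture codebooks to attain the rate-distortion function (Zamir and Rose, 2001; Kontoyiannis and Zhang, 2002). The exponential tilting behind such results is surveyed by Dembo and Kontoyiannis (2002). We borrow these ideas. A nowcast also requires the law of a matching series at the end of the sample and beyond it, which a large-deviation exponent does not determine. To our knowledge, that law and the resulting OOS formulas are new.

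Section 2 presents the model and analyses the preselection step. Section 3 contains the OOS results, Section 4 evaluates them in an example, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1 The placebo model

Let $Y_t$ be the target and $z_t\in\mathbb R^d$ the official variables, which may include a constant and available lags of $Y_t$. The training sample is $t=1,\dots,T$. We nowcast $Y_{T+h}$ from predictors dated $T+h$. The integers $d,h\ge1$ are fixed. Write $e_t(\delta):=Y_t-\delta'z_t$.

**Assumption 1.** *The process $(Y_t,z_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with finite second moments and $\mathbf E[z_tz_t']$ nonsingular. For every $\delta$, the spectral measure $\mu_\delta$ on $[-\pi,\pi)$, defined by $\mathbf E[e_t(\delta)e_{t+l}(\delta)]=\int e^{il\omega}d\mu_\delta$, gives positive mass to every open interval.*

Let $\delta_0$ be the population least squares coefficient, and choose units so that $\mathbf E[e_t(\delta_0)^2]=1$. The *asymptotic mean squared forecast error* (MSFE) of a nowcast is the second moment of the limit law of its error. The official regression has asymptotic MSFE one.

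Write $\langle a\rangle:=(2\pi)^{-1}\int_{-\pi}^{\pi}a(\omega)d\omega$. Let $\mathcal F_L$ be the set of even, nonnegative, $2\pi$-periodic, $L$-Lipschitz functions $f$ with $\langle f\rangle=1$. This set is compact in the supremum norm. A series with spectral density $f$ has autocovariances $\gamma_l:=\langle f\cos(l\,\cdot)\rangle$.

**Assumption 2.** *The pairs $(f_j,(x_{t,j})_t)$, $j=1,\dots,N$, are i.i.d. and independent of $(Y_t,z_t)_t$. The density $f_j$ has a fixed law $\Pi$ with support $\mathcal F\subseteq\mathcal F_L$. Given $f_j$, the series $x_{t,j}$ is centred, stationary and Gaussian with spectral density $f_j$.*

Our limits involve the following predictors, which use no placebo. For $f\in\mathcal F_L$ and $\theta>0$, regard $k:=1+\theta f$ as a working spectrum for the regression error. Define

$$\delta_k:=\arg\min_\delta\int k^{-1}d\mu_\delta,\qquad D(k):=\int k^{-1}d\mu_{\delta_k},\qquad D_2(k):=\int k^{-2}d\mu_{\delta_k}.$$

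Under Assumption 1 these are continuous in $(f,\theta)$. Also, $D(k)$ is strictly decreasing in $\theta$, and $0<D_2(k)<D(k)<1$.

Let $(\phi_l)_{l\ge0}$ be the unique square-summable solution of the Wiener–Hopf equations

$$\phi_l+\theta\sum_{i\ge0}\gamma_{l-i}\phi_i=\theta\gamma_{l+h},\qquad l\ge0.\tag{2.1}$$

These are the $h$-step prediction weights for the spectrum $k$. They are absolutely summable, as the proof of Lemma A.1 shows. The corresponding prediction variance is $V_h(k):=1+\theta-\theta\sum_l\phi_l\gamma_{l+h}$. Goldberger's predictor for the working spectrum is

$$Y^k_{T+h}:=\delta_k'z_{T+h}+\sum_{l\ge0}\phi_l\,e_{T-l}(\delta_k).\tag{2.2}$$

For $h=1$, Kolmogorov's formula states that $V_1(k)=\exp\langle\log k\rangle$ (Brockwell and Davis, 1991, Section 5.8). Since one-step innovations are white, $|1-\sum_l\phi_le^{-i(l+1)\omega}|^2=V_1(k)/k(\omega)$. Hence the true one-step error of (2.2) is

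$$\mathbf E(Y_{T+1}-Y^k_{T+1})^2=D(k)\exp\langle\log k\rangle.\tag{2.3}$$

### 2.2 Step 1: preselection of placebo series

Let $Y$, $Z$ and $x_j$ collect the training observations. Put $P:=I-Z(Z'Z)^{-1}Z'$ and $\hat e:=PY$, and let $|\cdot|$ denote the Euclidean norm. The t-statistic of $x_j$ in the regression of $Y$ on $(Z,x_j)$ satisfies

$$t_j^2=(T-d-1)\frac{r_j^2}{1-r_j^2},\qquad r_j^2:=\frac{(\hat e'x_j)^2}{|\hat e|^2\,x_j'Px_j}.$$

The *threshold rule* keeps every $j$ with $|t_j|>\lambda$, as in Ferrara and Simoni (2023). The *ranking rule* keeps the $M$ largest $|t_j|$, as in Fan and Lv (2008).

For $R>0$, let $k_{f,R}:=1+\theta f$, where $\theta$ is the unique solution of $\langle\log(1+\theta f)\rangle=2R$.

**Assumption 3.** *For a given $R>0$, the map $f\mapsto D(k_{f,R})$ has a unique minimizer $f_*$ on $\mathcal F$, with minimum value $D$. In addition, one of the following holds:*

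*(a) the threshold rule is used, with $\lambda^2/T\to(1-D)/D$ and $\liminf T^{-1}\log N>R$;*

*(b) the ranking rule is used, with $M$ fixed and $T^{-1}\log N\to R$.*

Uniqueness is trivial when all placebos share one spectrum. Section 3.2 proves it for diverse pools with strictly exogenous official variables. Write $k_*:=k_{f_*,R}=1+\theta_*f_*$ and $q:=1-D$.

**Theorem 2.1 (What preselection selects).** *Let Assumptions 1–3 hold.*

*In case (a), the number of retained series tends to infinity in probability, and almost surely*

$$T^{-1}\log\Pr\big(|t_1|>\lambda\,\big|\,Y,Z\big)\to-R.$$

*Moreover, for each $\epsilon>0$, $\Pr\big(\|f_1-f_*\|_\infty\ge\epsilon\,\big|\,|t_1|>\lambda,Y,Z\big)$ tends to zero exponentially fast, almost surely.*

*In case (b), the $M+1$ largest values of $r_j^2$ converge in probability to $q$, and the spectral densities of the retained series converge in probability to $f_*$.*

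By (2.3), $f_*$ minimizes the one-step OOS error among the predictors with working spectra $k_{f,R}$, $f\in\mathcal F$. The screen uses only contemporaneous in-sample correlations, yet it solves a forecasting problem.

### 2.3 Step 2: Ridge regression

Let $X$ contain the retained series, and let $\widehat Y_{T+h}$ be the Ridge nowcast from the regression of $Y$ on $(Z,X)$. We consider two versions.

The *GCV version* is that of Ferrara and Simoni (2023). It minimizes

$$T^{-1}|Y-Z\delta-X\beta|^2+\alpha(|\delta|^2+|\beta|^2).$$

The penalty minimizes $GCV(\alpha):=T^{-1}RSS(\alpha)/(1-df(\alpha)/T)^2$, where $RSS$ is the residual sum of squares and $df$ the trace of the hat matrix. The search is over a finite grid whose smallest element tends to zero.

The *calibrated version* penalizes $\beta$ only, with

$$\alpha^\circ:=\operatorname{tr}\widehat G-\lambda_{\max}(\widehat G),\qquad\widehat G:=X'PX/T.\tag{2.4}$$

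Given the official variables, neither step uses the time ordering of the training sample.

## 3. Theoretical Properties

### 3.1 Out-of-sample prediction error

Define

$$p:=1-2D+D_2(k_*),\qquad\nu:=\frac{D-D_2(k_*)}{\langle1-1/k_*\rangle},\qquad b_M:=\frac{Mq}{q+(M-1)p}.$$

The next theorem answers question (A).

**Theorem 3.1 (Limit of the placebo nowcast).** *Let Assumptions 1–3 hold.*

*In case (a), the calibrated version satisfies $\widehat Y_{T+h}-Y^{k_*}_{T+h}\to0$ in probability. For $h=1$ its asymptotic MSFE is $De^{2R}$.*

*In case (b), let $b=1$ for the calibrated version and $b=b_M$ for the GCV version. Then*

$$Y_{T+h}-\widehat Y_{T+h}\ \xrightarrow{d}\ Y_h-(1-b)\,\delta_0'z_h-b\,Y_h^{k_*}-b\sqrt{\frac{\nu\,(V_h(k_*)-1)}{M}}\;\mathcal N,$$

*where $\mathcal N$ is standard normal and independent of $(Y_t,z_t)_t$. Furthermore $1\le b_M\le1/q$, and the minimized GCV criterion converges in probability to $1-b_Mq$.*

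Case (a) links forecast accuracy to the size distortion of the t-test. Let $\pi_T$ be the probability, given $(Y,Z)$, that a series from the pool passes the screen. Let $\pi_T^{0}$ be the same probability for white noise at the same threshold. Theorem 2.1 with $\mathcal F=\{1\}$ gives $\pi_T^0=D^{T/2}e^{o(T)}$. Therefore

$$\text{asymptotic one-step MSFE}=\lim_{T\to\infty}\big(\pi_T^0/\pi_T\big)^{2/T}.$$

So the calibrated placebo nowcast beats the official regression exactly when the t-test over-rejects at an exponential rate.

### 3.2 Diverse pools and the optimal linear predictor

We now turn to question (B). Suppose that $e_t(\delta_0)$ has a positive Lipschitz spectral density $g$, so that $\langle g\rangle=1$. Define $\nu_R\in(0,\max g)$ and $D(R)$ by

$$\big\langle\log\max(g/\nu_R,1)\big\rangle=2R,\qquad D(R):=\big\langle\min(g,\nu_R)\big\rangle.$$

This is the distortion-rate function of a Gaussian process with spectrum $g$. Let $\sigma_h^2$ be the error variance of the best linear $h$-step predictor of $e_t(\delta_0)$ from its past. Put

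$$R_*:=\tfrac12\log\frac{\sigma_1^2}{\min g}.$$

**Assumption 4.** *(i) $\mathbf E[z_se_t(\delta_0)]=0$ for all $s,t$, and $e_t(\delta_0)$ has a positive Lipschitz spectral density $g$. (ii) $\mathcal F$ contains $(g-\nu_R)_+/(1-D(R))$.*

Part (ii) does not require a pool tailored to GDP. It holds whenever $\mathcal F=\mathcal F_L$ and the Lipschitz constant of $g$ is at most $L(1-e^{-2R})$.

**Theorem 3.2 (Exact error and critical pool size).** *Let Assumptions 1, 2 and 4 hold. Then the minimizer in Assumption 3 is unique, with $k_*=\max(g/\nu_R,1)$, $D=D(R)$ and $\nu=\nu_R$. Under either selection rule of Assumption 3, the following statements hold.*

*(i) For $h=1$, the calibrated version has asymptotic MSFE*

$$\Psi(R):=D(R)\,e^{2R}$$

*in case (a), and $\Psi(R)+\nu_R(e^{2R}-1)/M$ in case (b).*

*(ii) $\Psi(R)=\sigma_1^2$ if and only if $R\ge R_*$. If $g$ is not constant, $\Psi$ decreases strictly from $1$ to $\sigma_1^2$ on $(0,R_*]$.*

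*(iii) If $R\ge R_*$, then for every $h$, $Y_{T+h}^{k_*}$ is the best linear predictor of $Y_{T+h}$ given all the $z_t$ and $\{Y_t:t\le T\}$. In case (a), the calibrated version has asymptotic MSFE $\sigma_h^2$. In case (b), with $b$ as in Theorem 3.1, both versions have asymptotic MSFE*

$$\sigma_h^2+(b-1)^2(1-\sigma_h^2)+\frac{b^2\,(\sigma_h^2-\sigma_1^2e^{-2R})}{M}.\tag{3.1}$$

Since $0\le b_M-1\le D/(1-D)$, formula (3.1) bounds the cost of tuning by GCV. For $R\ge R_*$ and $M\to\infty$, the GCV version recovers at least the fraction $1-D^2/(1-D)^2$ of the optimal autoregressive gain $1-\sigma_h^2$.

In the next statement, nothing in the pool or the tuning depends on $g$.

**Corollary 3.3 (Adaptation).** *Fix $q\in(0,1)$. Let Assumptions 1, 2 and 4(i) hold with $\mathcal F=\mathcal F_L$. Use the threshold rule with $\lambda^2/T\to q/(1-q)$ and the calibrated penalty. Suppose that $\liminf T^{-1}\log N>-\frac12\log(1-q)$. If $g\ge1-q$ and $g$ is $qL$-Lipschitz, then for every $h$ the nowcast differs from the best linear predictor by $o_p(1)$.*

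If $e_t(\delta_0)$ is a centred Gaussian process independent of $(z_t)$, that predictor is the conditional mean. No method using the official variables, past GDP and the placebos can then do better.

### 3.3 Ridge without preselection

Let $\bar f:=\int f\,d\Pi(f)$ be the average spectrum of the pool.

**Proposition 3.4.** *Let Assumptions 1 and 2 hold with $N/T^3\to\infty$. Keep all $N$ series and penalize $\beta$ only. If $\alpha=N/(\theta T)$ for a fixed $\theta>0$, then $\widehat Y_{T+h}-Y_{T+h}^{1+\theta\bar f}\to0$ in probability. If $\bar f\equiv1$, then $\sup_{\alpha>0}|\widehat Y_{T+h}-\delta_0'z_{T+h}|\to0$ in probability.*

The first statement is a version of the effect described by Nagel (2025): the pool and the penalty impose the filter.

The second statement is compatible with $\mathcal F=\mathcal F_L$. Take any $\Pi_0$ with support $\mathcal F_L$ and mean $\bar f_0$. Give it a small weight $\epsilon$, and put the remaining mass on $(1-\epsilon\bar f_0)/(1-\epsilon)\in\mathcal F_L$. Without preselection, this pool gains nothing at any penalty. With preselection, it is optimal under the conditions of Corollary 3.3.

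## 4. Numerical illustration

The figures in this section are evaluations of the limit formulas, not simulations. Let Assumption 4 hold with an AR(1) residual with coefficient $\rho$. Then $\sigma_1^2=1-\rho^2$ and $\min g=(1-|\rho|)/(1+|\rho|)$, so

$$R_*=\log(1+|\rho|).$$

To exponential order, the critical pool size is $(1+|\rho|)^T$.

Take $\rho=1/2$, $R=R_*$ and $h=1$. Then $q=2/3$, $p=14/27$ and $b_M=9M/(7M+2)$.

| | $M=1$ | $M=10$ | $M=30$ | $M\to\infty$ |
|---|---|---|---|---|
| MSFE, calibrated version | 1.167 | 0.792 | 0.764 | 0.750 |
| MSFE, GCV version | 1.167 | 0.831 | 0.791 | 0.770 |
| Minimized GCV criterion | 0.333 | 0.167 | 0.151 | 0.143 |

*Table 1. Limits under the ranking rule. The official regression has MSFE 1 and the best linear predictor has MSFE 0.75.*

The single best placebo harms the nowcast, while thirty placebos lower the MSFE by about a fifth. The GCV criterion greatly overstates this gain, but the gain is present out of sample.

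Much of the gain can appear well below the critical size. For $\rho=0.7$ we have $R_*\approx0.53$ and $\sigma_1^2=0.51$, while $\Psi(0.17)\approx0.59$. For scale, the 1,776 euro area series of Ferrara and Simoni (2023) with 44 training quarters would give $T^{-1}\log N\approx0.17$. This comparison is only indicative, because our limits ignore subexponential factors in $N$.

## 5. Conclusions

Applied to a large pool of unrelated series, preselection followed by Ridge regression estimates and extrapolates the dynamics of the regression residual. Under the conditions of Corollary 3.3, it does so as well as the best linear predictor. An OOS gain over a regression on official variables therefore does not by itself show that alternative data are informative. The benchmark should include the best available forecast of that regression's residual. Lazer et al. (2014) made a related empirical point about Google Flu Trends.

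These results do not show that the gains reported by Ferrara and Simoni (2023) are spurious. Their theory assumes serially independent errors and a subexponential $N$. Their application fixes the selected set at the first nowcast origin and leaves a two-quarter gap. This corresponds to $h\ge2$, where the attainable gain $1-\sigma_h^2$ is typically smaller.

We have not treated fixed normal-quantile thresholds, placebos that depend on one another, or GCV with a growing number of retained series.

## A. Appendix

### A.1 Sample versions of the working predictor

Fix a compact interval $\Theta\subset(0,\infty)$. For $(f,\theta)\in\mathcal F_L\times\Theta$, let

$$\Gamma:=(\gamma_{s-t})_{s,t\le T},\qquad\gamma:=(\gamma_{T+h-t})_{t\le T},\qquad K:=I+\theta\Gamma,\qquad A:=P\Gamma P.$$

The matrix $\Gamma$ is positive definite, and $\|\Gamma\|\le\|f\|_\infty\le1+\pi L$. Let $\hat\delta_0$ be the least squares coefficient of $Y$ on $Z$, and put

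$$\hat\delta_k:=(Z'K^{-1}Z)^{-1}Z'K^{-1}Y,\qquad w:=K^{-1}(Y-Z\hat\delta_k),\qquad\hat\Delta:=(\hat\delta_k-\hat\delta_0)'z_{T+h}+\theta\gamma'w.$$

We have

$$(I+\theta A)^{-1}P=K^{-1}-K^{-1}Z(Z'K^{-1}Z)^{-1}Z'K^{-1},\tag{A.1}$$

because the right side, say $Q$, satisfies $Z'Q=0$ and $PKQ=P$. Using also $\theta\Gamma w=Y-Z\hat\delta_k-w$, we obtain

$$w=Pw=(I+\theta A)^{-1}\hat e,\qquad\theta Aw=\hat e-w,\qquad\hat\Delta=\theta\big(\gamma-\Gamma Z(Z'Z)^{-1}z_{T+h}\big)'w.\tag{A.2}$$

Finally, define

$$\Xi_T^2:=1+|z_{T+h}|^2+\sum_{l\ge0}(1+l)^{-3/2}\big(Y_{T-l}^2+|z_{T-l}|^2\big).$$

This sequence is stationary with finite mean, so $\Xi_T=O_p(1)$.

**Lemma A.1.** *For almost every path of $(Y_t,z_t)$, we have $|\hat e|^2/T\to1$ and $\hat\delta_0\to\delta_0$, and the following holds. Let $(f_T,\theta_T)\to(f,\theta)$ in $\mathcal F_L\times\Theta$. Evaluate the sample quantities at $(f_T,\theta_T)$, and put $k=1+\theta f$. Then:*

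*(i) $\hat\delta_k\to\delta_k$, $\hat e'w/T\to D(k)$ and $|w|^2/T\to D_2(k)$. Also $T^{-1}\operatorname{tr}\chi(\theta_TA)\to\langle\chi(\theta f)\rangle$ for every continuous increasing $\chi$.*

*(ii) With $\Delta_T:=Y^k_{T+h}-\delta_0'z_{T+h}$, we have $\hat\Delta=\Delta_T+o(1)\Xi_T$ and $\Delta_T=O(1)\Xi_T$.*

*(iii) $1-\theta_T\gamma'(I+\theta_TA)^{-1}P\gamma\to(V_h(k)-1)/\theta$.*

By compactness, convergence along all such sequences is uniform convergence on $\mathcal F_L\times\Theta$. The same remark applies to Lemma A.2.

*Proof.* (i) We use the classical approximation of Toeplitz forms (Grenander and Szegő, 1958). Almost surely, all sample second moments of $(Y_t,z_t)$ at fixed lags converge, and

$$\max_{1\le t\le T+h}(Y_t^2+|z_t|^2)=o(T).\tag{A.3}$$

Let $a_t$ be a linear combination of $(Y_t,z_t)$, with spectral measure $\mu$. We claim that for continuous $\chi$, uniformly in $(f,\theta)$,

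$$T^{-1}a'\chi(\theta\Gamma)a\to\int\chi(\theta f)\,d\mu,\qquad T^{-1}\operatorname{tr}\chi(\theta\Gamma)\to\langle\chi(\theta f)\rangle.$$

By Weierstrass' theorem it suffices to take $\chi(s)=s^j$. Fejér means approximate the members of $\mathcal F_L$ uniformly, so we may take $f$ to be a trigonometric polynomial of fixed degree with bounded coefficients. Then $\Gamma^j$ differs from the Toeplitz matrix of $f^j$ only in two bounded corner blocks of fixed size. These blocks are negligible by (A.3), and the claim follows from the convergence of sample moments.

Now take $\chi(s)=1$, $(1+s)^{-1}$ and $(1+s)^{-2}$, and polarize. Since $\hat e'w=(Y-Z\hat\delta_k)'K^{-1}(Y-Z\hat\delta_k)$, this gives the limits involving $\hat e$, $\hat\delta_0$, $\hat\delta_k$ and $w$. By interlacing, the traces for $A$ and $\Gamma$ differ by $O(1)$.

(ii) Index $\hat\phi:=\theta_TK^{-1}\gamma$ by the lag $l=T-t$, and let $\Lambda:=\operatorname{diag}(1+l)$. Then

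$$K\Lambda\hat\phi=\theta_T\Lambda\gamma-\theta_T(\Lambda\Gamma-\Gamma\Lambda)\hat\phi.$$

The commutator is a Toeplitz matrix whose symbol has modulus $|f_T'|\le L$. Parseval's identity gives $|\Lambda\gamma|\le L$. Since $\|K^{-1}\|\le1$, the sum $\sum_l(1+l)^2\hat\phi_l^2$ is bounded.

Padded with zeros, the vectors $\hat\phi$ are therefore relatively compact in the norm $(\sum_l(1+l)^{3/2}\phi_l^2)^{1/2}$. Every limit point solves (2.1), so $\hat\phi\to\phi$ in this norm, and hence in $\ell^1$. Because $\theta_T\gamma'w=\sum_l\hat\phi_le_{T-l}(\hat\delta_k)$, part (ii) follows from (i) and the Cauchy–Schwarz inequality.

(iii) By (A.1), the left side equals

$$1-\gamma'\hat\phi+\theta_T^{-1}\hat\phi'Z(Z'K^{-1}Z)^{-1}Z'\hat\phi.$$

The first two terms converge to $(V_h(k)-1)/\theta$. The last is $O(\|\hat\phi\|_1^2\max_t|z_t|^2/T)$, which vanishes by (A.3). ∎

From now on we fix a path for which Lemma A.1 and (A.3) hold. Probabilities refer to the placebos unless stated otherwise.

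### A.2 The law of a series that passes the screen

Define

$$q_T(f,\theta):=1-\hat e'(I+\theta A)^{-1}\hat e/|\hat e|^2.$$

Since $A$ is positive definite on the range of $P$, this function increases continuously and strictly from $0$ to $1$ as $\theta$ runs over $(0,\infty)$. By Lemma A.1 it converges to $1-D(1+\theta f)$, uniformly on $\mathcal F_L\times\Theta$.

For a placebo series $x$ with squared partial correlation $r^2$, put

$$a:=Px/\sqrt T,\qquad y:=x_{T+h}-z_{T+h}'(Z'Z)^{-1}Z'x.$$

**Lemma A.2.** *Let $(f_T,\theta_T)\to(f,\theta)$ in $\mathcal F_L\times\Theta$, and put $k=1+\theta f$. Let $x$ have spectral density $f_T$, and let $\mathcal E:=\{r^2>q_T(f_T,\theta_T)\}$. Define $\kappa$, $c>0$ and $m$ by*

$$\kappa:=\langle1-1/k\rangle,\qquad c^2:=\frac{\kappa}{\theta\,(D(k)-D_2(k))},\qquad m:=c\,(\hat e-w)/\sqrt T,$$

*where the vector $w$ in $m$ is evaluated at $(f,\theta)$.*

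*(i) $T^{-1}\log\Pr(\mathcal E)\to-\frac12\langle\log k\rangle$.*

*(ii) Given $\mathcal E$, after multiplying the series by a suitable sign and enlarging the probability space,*

$$|a-m-\eta|=o_p(1),\qquad y=c\,\Delta_T+\varepsilon+o_p(1)\Xi_T.$$

*Here $(\eta,\varepsilon)$ is centred Gaussian. The covariance of $\eta$ has norm $O(1/T)$ and trace tending to $\kappa/\theta$, and $\operatorname{Var}\varepsilon\to(V_h(k)-1)/\theta$.*

*(iii) Given $\mathcal E$, every moment of $|a|$ and of $|y|/\Xi_T$ stays bounded.*

*Proof.* All sample quantities are evaluated at $(f_T,\theta_T)$.

*The quadratic form.* Write $x=H\zeta$ and $x_{T+h}=\ell_0'\zeta$, with $\zeta$ standard normal in $\mathbb R^{T+1}$. Thus $HH'=\Gamma$, $H\ell_0=\gamma$ and $|\ell_0|=1$. Put

$$J:=PH,\qquad\ell:=\ell_0-H'Z(Z'Z)^{-1}z_{T+h}.$$

Then $a=J\zeta/\sqrt T$, $y=\ell'\zeta$ and $JJ'=A$. By (A.3), $|\ell-\ell_0|\to0$.

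With $u:=\hat e/|\hat e|$, the event $\mathcal E$ is $\{\zeta'B\zeta>0\}$, where

$$B:=(\theta_T/q_T)\,J'uu'J-\theta_TJ'J.$$

Let $v_0:=\theta_TJ'w$. By (A.2),

$$Jv_0=\hat e-w,\qquad\ell'v_0=\hat\Delta,\qquad|v_0|^2=\theta_T\,w'(\hat e-w).\tag{A.4}$$

Since $u'(\hat e-w)=q_T|\hat e|$, we get

$$Bv_0=\theta_TJ'\hat e-\theta_TJ'(\hat e-w)=v_0.$$

The matrix $-B$ is $\theta_TJ'J$ minus a positive semidefinite matrix of rank one. Apart from the eigenvalue $-1$, its eigenvalues $\tau_1,\dots,\tau_T$ are therefore nonnegative and interlace those of $\theta_TJ'J$. Lemma A.1(i) gives

$$\frac1T\sum_i\log(1+\tau_i)\to\langle\log k\rangle,\qquad\frac1T\sum_i\frac{\tau_i}{1+\tau_i}\to\kappa>0.\tag{A.5}$$

Let $v:=v_0/|v_0|$, and decompose $\zeta=\xi v+\zeta_\perp$ with $\zeta_\perp$ orthogonal to $v$. Then $\mathcal E=\{\xi^2>W\}$, where $W:=-\zeta_\perp'B\zeta_\perp\ge0$.

*Change of measure.* Write $\Pr(\xi^2>s)=e^{-s/2}\psi(s)$. The usual normal tail estimates give $\psi\le1$ and $\psi(s)\sim(\pi s/2)^{-1/2}$ as $s\to\infty$.

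Let $\widetilde{\Pr}$ be the law $N(0,(I-B)^+)$ on the orthogonal complement of $v$, where $^+$ denotes the pseudoinverse. Multiplying the law of $\zeta_\perp$ by $e^{-W/2}$ gives $\prod_i(1+\tau_i)^{-1/2}\,\widetilde{\Pr}$. Hence

$$\Pr(\mathcal E)=\prod_i(1+\tau_i)^{-1/2}\;\widetilde{\mathbf E}\psi(W),$$

and the law of $\zeta_\perp$ given $\mathcal E$ has density $\psi(W)/\widetilde{\mathbf E}\psi(W)$ with respect to $\widetilde{\Pr}$.

Under $\widetilde{\Pr}$, $W$ has mean $\sum_i\tau_i/(1+\tau_i)$ and variance at most $2T$. So $\widetilde{\Pr}(|W/T-\kappa|>\epsilon)=O(1/T)$ for each $\epsilon>0$. On that event, $(\pi\kappa T/2)^{1/2}\psi(W)$ is $O(\sqrt T)$. It follows that $(\pi\kappa T/2)^{1/2}\psi(W)$ tends to one in $L^1(\widetilde{\Pr})$ and is bounded in $L^2(\widetilde{\Pr})$.

With (A.5), this proves (i). It also shows that the conditional law of $\zeta_\perp$ approaches $\widetilde{\Pr}$ in total variation, with a density bounded in $L^2$.

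*Representation.* Given $\mathcal E$, the sign of $\xi$ is independent of $(|\xi|,\zeta_\perp)$, and the law of this pair is invariant under $\zeta_\perp\mapsto-\zeta_\perp$. We may thus multiply $\zeta$ by that sign and assume $\xi>0$.

Given $\zeta_\perp$, the overshoot $\xi^2-W$ has density proportional to $(W+s)^{-1/2}e^{-s/2}$ on $s>0$. It is stochastically smaller than an exponential variable with mean two. Hence $\xi^2/T\to\kappa$ in probability.

Let $\Sigma:=(I+\theta_TJ'J)^{-1}$, so that $I-B=\Sigma^{-1}-(\theta_T/q_T)J'uu'J$. The vector $\Sigma J'u=J'(I+\theta_TA)^{-1}u$ is parallel to $v$, and $(I-B)v=0$. Therefore $(I-B)\Sigma(I-B)=I-B$. Multiplying on both sides by $(I-B)^+$ gives

$$(I-vv')\,\Sigma\,(I-vv')=(I-B)^+.$$

We can thus couple $\zeta_\perp$ with a vector $\tilde\zeta\sim N(0,\Sigma)$ so that $\zeta_\perp=(I-vv')\tilde\zeta$ with probability tending to one. On that event,

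$$\zeta=c_Tv_0+\tilde\zeta,\qquad c_T:=(\xi-v'\tilde\zeta)/|v_0|.$$

Since $v'\tilde\zeta=O_p(1)$, (A.4) and Lemma A.1 give $c_T\to c$ in probability. Put $\eta:=J\tilde\zeta/\sqrt T$ and $\varepsilon:=\ell'\tilde\zeta$. By (A.4),

$$a=c_T(\hat e-w)/\sqrt T+\eta,\qquad y=c_T\hat\Delta+\varepsilon.$$

By the resolvent identity, replacing $(f_T,\theta_T)$ with $(f,\theta)$ changes $w$ by at most $\|\theta_Tf_T-\theta f\|_\infty|\hat e|=o(\sqrt T)$. The covariance of $\eta$ is $T^{-1}A(I+\theta_TA)^{-1}$, and

$$\operatorname{Var}\varepsilon=\ell_0'\Sigma\ell_0+o(1)=1-\theta_T\gamma'(I+\theta_TA)^{-1}P\gamma+o(1).$$

Lemma A.1 now gives (ii).

*Moments.* The chi-square tail bound implies the following fact:

$$\text{given an event of probability at least }e^{-CT},\text{ every moment of }|\zeta|/\sqrt T\text{ stays bounded.}\tag{A.6}$$

This controls $|a|$. Next, $y=\xi\hat\Delta/|v_0|+\ell'\zeta_\perp$. The first term is at most a constant times $\Xi_T|\zeta|/\sqrt T$. The second is Gaussian with bounded variance under $\widetilde{\Pr}$. Its conditional moments are therefore bounded, by the Cauchy–Schwarz inequality and the $L^2$ bound on the density. ∎

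### A.3 Proof of Theorem 2.1

For a closed set $\mathcal C\subseteq\mathcal F$, let $\pi_T(s,\mathcal C):=\Pr(r_1^2>s,\ f_1\in\mathcal C)$. Let $s_T\to s\in(0,1)$ and $R'>0$. Then

$$1-s<\min_{f\in\mathcal C}D(k_{f,R'})\quad\Longrightarrow\quad\pi_T(s_T,\mathcal C)\le e^{-TR'+o(T)},\tag{A.7}$$

$$1-s>D(k_{f_*,R'})\quad\Longrightarrow\quad\pi_T(s_T,\mathcal F)\ge e^{-TR'+o(T)}.\tag{A.8}$$

To see this, let $\theta_f$ be the value of $\theta$ that defines $k_{f,R'}$. In (A.7), $s_T>q_T(f,\theta_f)$ for all $f\in\mathcal C$ once $T$ is large. In (A.8), the reverse inequality holds on a neighbourhood of $f_*$, which has positive $\Pi$-mass. Both claims then follow from Lemma A.2(i).

Recall that $D(k_{f,R'})$ is jointly continuous, and strictly decreasing in $R'$. Let $\mathcal C_\epsilon:=\{f\in\mathcal F:\|f-f_*\|_\infty\ge\epsilon\}$, which we may assume nonempty. By uniqueness, $\min_{\mathcal C_\epsilon}D(k_{f,R})>D$. So (A.7) provides $s_0<q$ and $R_0>R$ with

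$$\pi_T(s_0,\mathcal C_\epsilon)\le e^{-TR_0+o(T)}.\tag{A.9}$$

*Case (a).* The rule keeps the series with $r_j^2>s_T:=\lambda^2/(\lambda^2+T-d-1)$, and $s_T\to q$. Apply (A.7) with $R'\uparrow R$ and (A.8) with $R'\downarrow R$. This gives $\pi_T(s_T,\mathcal F)=e^{-TR+o(T)}$. The number of retained series is thus binomial with mean tending to infinity. Dividing (A.9) by $\pi_T(s_T,\mathcal F)$ gives the concentration at $f_*$.

*Case (b).* If $s>q$, (A.7) applies with $\mathcal C=\mathcal F$ and some $R'>R$, so $N\pi_T(s,\mathcal F)\to0$. If $s<q$, (A.8) applies with some $R'<R$, so $N\pi_T(s,\mathcal F)\to\infty$. The $M+1$ largest $r_j^2$ therefore converge to $q$. By (A.9), with probability tending to one, no series with $r_j^2>s_0$ has $f_j\in\mathcal C_\epsilon$. ∎

### A.4 Proof of Theorem 3.1

Let $S$ be the retained set. Changing the sign of a retained series affects neither the nowcast nor the choice of penalty, so we use the signs of Lemma A.2. We have $\widehat G=(a_i'a_j)_{i,j\in S}$. When only $\beta$ is penalized,

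$$\hat\beta=(\widehat G+\alpha I)^{-1}\big(a_j'\hat e/\sqrt T\big)_{j\in S},\qquad\widehat Y_{T+h}-\hat\delta_0'z_{T+h}=\sum_{j\in S}\hat\beta_jy_j.\tag{A.10}$$

For $\alpha>0$ this is equivalent to

$$\widehat Y_{T+h}-\hat\delta_0'z_{T+h}=\Big(\sum_{j\in S}y_ja_j\Big)'\Big(\sum_{j\in S}a_ja_j'+\alpha I\Big)^{-1}\frac{\hat e}{\sqrt T}.\tag{A.11}$$

Take $\kappa$, $c$, $m$ and $\Delta_T$ at $(f_*,\theta_*)$. Then $c^2=1/(\theta_*\nu)$ and $\kappa/\theta_*=c^2(q-p)>0$. Lemma A.1 gives $|m|^2\to c^2p$ and $m'\hat e/\sqrt T\to cq$. The Cauchy–Schwarz inequality then yields $q^2\le p<q$, and so $1\le b_M\le1/q$.

For two independent series as in Lemma A.2(ii), with parameters tending to $(f_*,\theta_*)$, we have in probability

$$|a_1|^2\to c^2q,\qquad a_1'a_2\to c^2p,\qquad a_1'm\to c^2p,\qquad a_1'\hat e/\sqrt T\to cq.\tag{A.12}$$

**Case (b).** Condition on $S$, on all the $f_j$ and on the discarded series. Let $\hat s$ be the largest discarded $r_j^2$. The retained series are then independent, and series $j$ has its Gaussian law conditioned on $r_j^2>\hat s$.

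Define $\theta_j$ by $q_T(f_j,\theta_j)=\hat s$. By Theorem 2.1, $f_j\to f_*$ and $\hat s\to q$ in probability. The function $q_T$ converges uniformly, and its limit is strictly increasing in $\theta$. Hence $\theta_j\to\theta_*$ in probability. Passing to almost surely convergent subsequences, we may apply Lemma A.2 and (A.12). This gives

$$\widehat G\to c^2\big(p\,\mathbf 1\mathbf 1'+(q-p)I\big),\qquad\alpha^\circ\to c^2(M-1)(q-p).$$

By (A.10), $\hat\beta_j\to b/(Mc)$, with $b=1$ at $\alpha=\alpha^\circ$ and $b=b_M$ at $\alpha=0$. Therefore

$$\widehat Y_{T+h}=\delta_0'z_{T+h}+b\,\Delta_T+\frac b{Mc}\sum_{j\in S}\varepsilon_j+o_p(1)\Xi_T.\tag{A.13}$$

The third term converges in law to $N(0,b^2\nu(V_h(k_*)-1)/M)$.

We next show that the GCV version is asymptotically equivalent to $\alpha=0$. The Gram matrix of $(Z,X)/\sqrt T$ is bounded in probability, by (A.6). So is its inverse, because $Z'Z/T$ and the Schur complement $\widehat G$ have positive definite limits. The least squares coefficients are thus $O_p(1)$, and the smallest grid point satisfies $RSS(\alpha)/T=RSS(0)/T+o_p(1)$.

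Since $df(\alpha)\le d+M$, the same relation holds at the GCV minimizer. The difference $(RSS(\alpha)-RSS(0))/T$ is the squared distance between the two coefficient vectors in the Gram norm. These vectors therefore differ by $o_p(1)$. The regressors at date $T+h$ are $O_p(1)\Xi_T$, so (A.13) holds for the GCV version with $b=b_M$. Its criterion converges to $\lim RSS(0)/T=1-b_Mq$.

Finally, integrate over the path of $(Y_t,z_t)$. The remainder in (A.13) is $o_p(1)$, because $\Xi_T=O_p(1)$. The conditional normal limit does not depend on the path. That term is thus asymptotically independent of $(Y_{T+h},z_{T+h},\Delta_T)$, whose law does not depend on $T$. This proves case (b).

**Case (a).** Given $S$, the retained pairs $(f_j,x_j)$ are i.i.d., with the law of one pair conditioned on $r^2>s_T$. Expectations below refer to this law.

Define $\theta_j$ by $q_T(f_j,\theta_j)=s_T$. By Theorem 2.1, $(f_j,\theta_j)\to(f_*,\theta_*)$ in probability. So Lemma A.2(ii) and (A.12) apply to any two draws.

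We also need uniform integrability. There is a neighbourhood $\mathcal U$ of $f_*$ such that, for large $T$, $f_j\in\mathcal U$ implies $\theta_j\in[\theta_*/2,2\theta_*]$. Lemma A.2(iii) applies uniformly there. The event $f_j\notin\mathcal U$ has exponentially small probability. Its contribution to any moment vanishes, by (A.6) and the bound $|a|+|y|\le C|\zeta|$. Thus $|a_j|$ and $\bar y_j:=y_j/\Xi_T$ have bounded moments of every order.

Put $\bar\Delta:=c\Delta_T/\Xi_T$, which is bounded. Then $\mathbf E\bar y_1-\bar\Delta\to0$. With $\|\cdot\|_F$ the Frobenius norm, (A.12) gives

$$\|\mathbf E[a_1a_1']-mm'\|_F^2=\mathbf E(a_1'a_2)^2-2\mathbf E(a_1'm)^2+|m|^4\to0$$

and

$$\begin{aligned}|\mathbf E[\bar y_1a_1]-\bar\Delta m|^2&=\mathbf E[\bar y_1\bar y_2\,a_1'a_2]-2\bar\Delta\,\mathbf E[\bar y_1\,a_1'm]+\bar\Delta^2|m|^2\\&=c^2p\,(\mathbf E\bar y_1-\bar\Delta)^2+o(1)\to0.\end{aligned}$$

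The averages of $a_ja_j'$, $\bar y_ja_j$ and $|a_j|^2$ over $S$ lie at mean squared distance $O(1/|S|)$ from their expectations. Since $|S|\to\infty$, they equal $mm'$, $\bar\Delta m$ and $c^2q$, up to errors of norm $o_p(1)$.

The matrices $\widehat G$ and $\sum_ja_ja_j'$ have the same nonzero eigenvalues, so $\alpha^\circ/|S|\to c^2(q-p)>0$. Substituting in (A.11),

$$\widehat Y_{T+h}-\hat\delta_0'z_{T+h}=\frac{c\,\Delta_T\;m'\hat e/\sqrt T}{|m|^2+c^2(q-p)}+o_p(1)\Xi_T=\Delta_T+o_p(1)\Xi_T.$$

Integrating over the path gives the convergence. The value of the MSFE follows from (2.3). ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

Under Assumption 4(i), $\mu_\delta$ is the sum of $\mu_{\delta_0}$ and the spectral measure of $(\delta-\delta_0)'z_t$. Hence $\delta_k=\delta_0$ and $D(k)=\langle g/k\rangle$.

At each frequency, the function $g/k+\nu_R\log k$ has a unique minimizer over $k\ge1$, namely $\max(g/\nu_R,1)$. Integrating and using $\langle\log k_{f,R}\rangle=2R$ gives $D(k_{f,R})\ge D(R)$. Equality holds exactly when $k_{f,R}=\max(g/\nu_R,1)$, that is, when $f$ is the density in Assumption 4(ii). This proves uniqueness and identifies $k_*$ and $D$.

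Wherever $k_*>1$ we have $g/k_*=\nu_R$. So $D-D_2(k_*)=\nu_R\langle1-1/k_*\rangle$, which gives $\nu=\nu_R$.

(i) This follows from Theorem 3.1, equation (2.3) and $V_1(k_*)=e^{2R}$.

(ii) The level $\nu_R$ decreases strictly from $\max g$ to $0$ as $R$ increases, and it equals $\min g$ at $R=R_*$. As a function of the level $\nu$,

$$\log\Psi=\log\langle\min(g,\nu)\rangle+\langle\log\max(g/\nu,1)\rangle.$$

This equals $\langle\log g\rangle=\log\sigma_1^2$ for $\nu\le\min g$, and it is zero at $\nu=\max g$. In between it is Lipschitz, with derivative almost everywhere equal to

$$\langle\mathbf 1\{g>\nu\}\rangle\left(\frac1{\langle\min(g,\nu)\rangle}-\frac1\nu\right)>0.$$

This proves (ii). In particular $D(R)\le e^{-2R}$, which justifies the sufficient condition stated after Assumption 4.

(iii) If $R\ge R_*$, then $k_*=g/\nu_R$ and $\nu_R=D=\sigma_1^2e^{-2R}$. So $\Delta_T$ is the linear projection of $e_{T+h}(\delta_0)$ on $\{e_t(\delta_0):t\le T\}$. By Assumption 4(i), $Y^{k_*}_{T+h}$ is then the best linear predictor. Moreover $\mathbf E\Delta_T^2=1-\sigma_h^2$ and $\nu_RV_h(k_*)=\sigma_h^2$.

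Case (a) is now immediate from Theorem 3.1. In case (b), the limit error is the sum of three orthogonal terms: the projection error, $(1-b)\Delta_0$, and the normal term. Their second moments add up to (3.1). ∎

For the corollary, take $R:=\frac12\log(\sigma_1^2/(1-q))$. Since $g\ge1-q$ and $\langle g\rangle=1$, we have $0<R\le-\frac12\log(1-q)$ and $R\ge R_*$. Also $\nu_R=D(R)=1-q$. The density $(g-1+q)/q$ belongs to $\mathcal F_L$. Assumptions 3(a) and 4 therefore hold, and Theorems 3.1 and 3.2(iii) apply. ∎

### A.6 Proof of Proposition 3.4

Let $\tilde\Gamma:=N^{-1}\sum_jx_jx_j'$ and $\tilde\gamma:=N^{-1}\sum_jx_{T+h,j}\,x_j$. With $\alpha=N/(\theta T)$, equation (A.11) reads

$$\widehat Y_{T+h}-\hat\delta_0'z_{T+h}=\theta\big(\tilde\gamma-\tilde\Gamma Z(Z'Z)^{-1}z_{T+h}\big)'P\,(I+\theta P\tilde\Gamma P)^{-1}\hat e.$$

The means of $\tilde\Gamma$ and $\tilde\gamma$ are the $\Gamma$ and $\gamma$ of $\bar f\in\mathcal F_L$. Each entry has variance at most $3/N$, so the deviations have norm $O_p(T/\sqrt N)$. Replacing $\tilde\Gamma$ and $\tilde\gamma$ by their means changes the right side by $O_p(T^{3/2}/\sqrt N)=o_p(1)$. By (A.2) the result is $\hat\Delta$, and Lemma A.1(ii) gives the first claim.

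If $\bar f\equiv1$, then $\Gamma=I$ and $\gamma=0$. The vector $P(\tilde\gamma-\tilde\Gamma Z(Z'Z)^{-1}z_{T+h})$ then has norm $O_p(T/\sqrt N)$. For all $\theta>0$,

$$\|\theta(I+\theta P\tilde\Gamma P)^{-1}P\|\le1/\lambda_{\min}(\tilde\Gamma)=O_p(1).$$

The right side of the first display is thus $O_p(T^{3/2}/\sqrt N)$ uniformly in $\theta$, which proves the second claim. ∎
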